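\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\;}
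\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Influence, coordinate by coordinate: A Talagrand-type formula
  for the minimax risk on $\{0,1\}^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a monotone function $f:\Hd\to[0,1]$ from
$n$ noisy values at uniformly random points, with
$\log d\le n^{1-\varepsilon}$. The individual influences $I_i(f)$ are
easy to estimate, but the available risk bounds use only total
influences. We ask what the whole influence vector says about the
difficulty of the problem. Let $a_1\ge\dots\ge a_d\ge0$ satisfy
$\sum_ia_i^2\le1$, as the influences of every such $f$ do. Up to an
additive negative power of $n$, the minimax risk over monotone
functions with $I_i(f)\le a_i$ is bounded above and below by constant
multiples of
\[
  \min\Bigl\{1,\ \sum_{i>k}\frac{a_i}{\log(n/a_i)}\Bigr\},
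\]
where in each bound $k$ is a constant multiple of $\log n$. This is a
finite-sample counterpart of Talagrand's variance inequality and of
its converse. One estimator attains the upper bound for all vectors
$a$. It still does so when $I_i(f)$ is replaced by the smaller quantity
$\E[(\Delta_if)^2\log(e/|\Delta_if|)]$, and this logarithm cannot be
weakened. As a consequence we obtain the exact minimax rates over
$\ell_q$ balls of influences for $0<q\le1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

Suppose that an outcome increases with each of $d$ binary risk factors.
The simplest summary of the data is the list of marginal effects: for
each factor, the mean outcome when it is present minus the mean outcome
when it is absent. Under the uniform design, these effects are the
$L^1$-influences of the regression function. \citet{biau2026a} proposed
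their sum $K$ as a measure of soft sparsity. He placed the minimax risk
between $K^2/(\log n)^{3/2}$ and $K/\sqrt{\log n}$.

The sum discards most of the list. It does not distinguish a few strong
effects followed by a thin tail from a million faint effects. Since the
list can be estimated long before the function can, it is natural to
ask a more precise question.
\begin{quote}
\emph{Given the size of every marginal effect, and nothing else, how
well can a monotone function be estimated from $n$ observations?}
\end{quote}
The influences of a monotone function are, up to a factor of two, its
first-order Fourier coefficients. The risk comes from interactions of
high order. It is therefore not obvious that the question has a closed
answer for every list. We show that it does.

\subsection{The model}

We use the model of \citet{biau2026a}. The data are
\[
  Y_j=f(X_j)+\xi_j,\qquad j=1,\dots,n,
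\]
where $f:\Hd\to[0,1]$, the $X_j$ are uniform on $\Hd$, all the $X_j$
and $\xi_j$ are independent, and $\E e^{t\xi_j}\le e^{\sigma^2t^2/2}$
for $t\in\R$. Norms and inner products refer to the uniform probability
measure, and $\|\cdot\|$ is the $L^2$ norm. The risk of an estimator
and the minimax risk over a class $\cF$ are
\[
  R(\tilde f,f):=\E\|\tilde f-f\|^2,\qquad
  R_n(\cF):=\inf_{\tilde f}\sup_{f\in\cF}R(\tilde f,f).
\]

Let $\Delta_if(x):=f(x^{i\to1})-f(x^{i\to0})$, where $x^{i\to b}$ is
$x$ with its $i$-th coordinate set to $b$. The $L^1$- and
$L^2$-influences are $I_i(f):=\E|\Delta_if|$ and
$I_i^{(2)}(f):=\E(\Delta_if)^2$. We also use an intermediate quantity,
the \emph{entropic influence}
\[
  H_i(f):=\E\,\psi(|\Delta_if|),\qquad
  \psi(t):=t^2\log(e/t),\quad\psi(0):=0 .
\]
It is defined whenever $f$ takes values in an interval of length one.
The function $\psi$ is increasing on $[0,1]$ and satisfies
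$t^2\le\psi(t)\le t$. Hence
\begin{equation}\label{eq:chain}
  I_i^{(2)}(f)\le H_i(f)\le I_i(f),
\end{equation}
with equality throughout when $f$ is Boolean. The sums over $i$ are
written $I^{(2)}(f)$, $H(f)$ and $I(f)$.

Let $\cM_d$ be the set of coordinatewise nondecreasing functions
$\Hd\to[0,1]$. For $a\in[0,1]^d$, our object of study is the class
\[
  \cF(a):=\{f\in\cM_d:\ I_i(f)\le a_i\text{ for all }i\}.
\]
Every $f\in\cM_d$ satisfies $\sum_iI_i(f)^2\le4\Var(f)\le1$ by Bessel's
inequality, so the vectors of interest are those with
$\sum_ia_i^2\le1$. With $a_{(1)}\ge\dots\ge a_{(d)}$ the ordered
entries of $a$, put
\[
  T_{n,k}(a):=\sum_{i>k}\frac{a_{(i)}}{\log(n/a_{(i)})},
\]
where zero entries contribute zero. This quantity is nondecreasing in
each $a_i$ and nonincreasing in $k$.

\subsection{Main contributions}

We prove that $T_{n,k}(a)$, with $k$ of order $\log n$, governs
$R_n(\cF(a))$ for every such vector $a$. No regularity or decay is
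assumed of $a$. The upper bound is an oracle inequality for a single
estimator and involves only the entropic influences. We show that
$\psi$ is, up to a constant, the smallest penalty on small derivatives
for which this inequality holds. The lower bound uses a random
disjunction of conjunctions whose distribution is tuned to $a$. The
formula then gives rates under $\ell_q$ budgets, $L^p$ budgets and
mixed $L^1$--$L^2$ budgets.

\section{Main results}\label{sec:main}

\subsection{Minimax bounds}

\begin{theorem}[Minimax bounds for every influence vector]\label{thm:main}
  Let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on
  $\sigma$ and $\varepsilon$, with the following properties for all
  $n\ge2$ and $d\ge1$.
  \begin{enumerate}[label=(\roman*)]
  \item \textbf{Upper bound.}\; If $\log d\le n^{1-\varepsilon}$, there
    is an estimator $\hat f_n$ such that, for every $f:\Hd\to[0,1]$,
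    \begin{equation}\label{eq:oracle}
      R(\hat f_n,f)\le
      C\,T_{n,\,c\log n}\bigl(H_1(f),\dots,H_d(f)\bigr)
      +Cn^{-\varepsilon/2}.
    \end{equation}
    In particular,
    $R_n(\cF(a))\le C\,T_{n,\,c\log n}(a)+Cn^{-\varepsilon/2}$ for
    every $a\in[0,1]^d$.
  \item \textbf{Lower bound.}\; For every $a\in[0,1]^d$ with
    $\sum_ia_i^2\le1$,
    \[
      R_n(\cF(a))\ge c\min\{1,\,T_{n,\,C\log n}(a)\}-\frac Cn .
    \]
    This remains true if $\cF(a)$ is restricted to its Boolean members
    and the observations are noiseless.
  \end{enumerate}
\end{theorem}

By~\eqref{eq:chain}, Part~(ii) applies to the vector
$a_i=H_i(f_0)$ for any $f_0\in\cM_d$. Thus~\eqref{eq:oracle} is matched
at every monotone $f_0$ by a lower bound over functions whose entropic
influences are at most those of $f_0$.

The two cutoffs differ by a constant factor, which amounts to replacing
$n$ by a power of $n$. This matters when the $a_{(i)}$ decay
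geometrically. It does not affect the order of the risk in the
following examples.

\begin{example}
  Let $n$ be large and $n\le d\le\exp(n^{1-\varepsilon})$.

  \emph{(a) Polynomial decay.}\; If $a_i=i^{-\alpha}/2$ with
  $\alpha>1$, then $R_n(\cF(a))\asymp(\log n)^{-\alpha}$. The total
  influence is of order one for each $\alpha$ and does not detect the
  exponent.

  \emph{(b) A divergent sum.}\; If $a_i=1/(2i\log^{\alpha}(i+2))$ with
  $0<\alpha<1$, then again $R_n(\cF(a))\asymp(\log n)^{-\alpha}$. Here
  $\sum_ia_i\asymp(\log d)^{1-\alpha}$ can be a power of $n$, and yet
  estimation is consistent.
\end{example}

\subsection{Rates under influence budgets}

In the next two corollaries, $n$ is large and
$(\log n)^2+1\le d\le\exp(n^{1-\varepsilon})$. The implied constants
may also depend on $q$ or $p$.

\begin{corollary}[$\ell_q$ balls]\label{cor:lq}
  Let $0<q\le1$ and $1\le K\le(\log n)^{2-q}$. Then
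  \[
    R_n\Bigl(\Bigl\{f\in\cM_d:\sum_iI_i(f)^q\le K\Bigr\}\Bigr)
    \asymp\min\Bigl\{\Bigl(\frac K{\log n}\Bigr)^{1/q},\
    \frac{K^{1/(2-q)}}{\log n}\Bigr\}.
  \]
\end{corollary}

For $q<1$ there are two regimes, which meet where the risk is of order
$1/\sqrt{\log n}$. The second comes from monotonicity, through the
constraint $\sum_iI_i(f)^2\le1$. At $q=1$ both expressions equal
$K/\log n$.

\begin{corollary}[Other norms of the derivatives]\label{cor:other}
  Let $1\le B\le\log n$.
  \begin{enumerate}[label=(\roman*)]
  \item For $1\le p<2$, the minimax risk over
    $\{f\in\cM_d:\sum_i\E(\Delta_if)^p\le B\}$ is of order $B/\log n$.
  \item For $K\ge B$ and
    $\cF_{K,B}:=\{f\in\cM_d:I(f)\le K,\ I^{(2)}(f)\le B\}$,
    \[
      c\,\frac B{\log n}\le R_n(\cF_{K,B})\le
      C\,\frac{B\log(eK/B)}{\log n}.
    \]
  \end{enumerate}
\end{corollary}

Part~(ii) disproves the conjecture of \citet{biau2026a} that the rate
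over $\cF_{K,B}$ is $B/\sqrt{\log n}$. It also shows that, for fixed
$B$, consistency holds whenever $K=n^{o(1)}$. The next result limits
any further improvement.

\begin{proposition}[Small derivatives]\label{prop:soft}
  Suppose that the noise is $N(0,\sigma^2)$ with $\sigma>0$. There is
  $c=c(\sigma)>0$ such that, if $0<t\le c$, $d=\lfloor1/(16t^2)\rfloor$
  and $n\le c/t^2$, then
  \[
    R_n\bigl(\{f\in\cM_d:\Delta_if(x)\le t\text{ for all }i,x\}\bigr)\ge c.
  \]
\end{proposition}

These functions have $I^{(2)}(f)\le1/16$. So an $L^2$ budget alone does
not give consistency when $d$ is a large multiple of $n$, which answers
the closing question of \citet{biau2026a}.

Now suppose that~\eqref{eq:oracle} held on $\cM_d$ with a nondecreasing
$\varphi:[0,1]\to[0,1]$ in place of $\psi$. Taking
$n=\lfloor c/t^2\rfloor$ would give $c\le Cd\varphi(t)/\log n+o(1)$ as
$t\to0$. Hence $\varphi(t)\ge c'\psi(t)$ for all small $t$.

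\subsection{Notation and organization}

Logarithms are natural unless a base is shown. The constants $c,C$ may
change from line to line. They are absolute in
Section~\ref{sec:entropy} and in the proof of
Theorem~\ref{thm:main}(ii). Section~\ref{sec:sparsity} interprets the
formula and reviews earlier work. Section~\ref{sec:entropy} proves a
metric entropy bound, which Section~\ref{sec:upper} turns into an
estimator. Section~\ref{sec:lower} proves the lower bounds and the
corollaries. Section~\ref{sec:discussion} describes what remains open.

\section{The influence vector as a sparsity pattern}\label{sec:sparsity}

The formula sorts the coordinates into three groups.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
  \textbf{Coordinates} & \textbf{Cost of each} & \textbf{Treatment}\\
  About $\log n$ with largest $a_i$ & negligible & condition on their values\\
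  Others with $a_i\ge1/n$ & $a_i/\log n$ & approximate from a finite set\\
  Others with $a_i<1/n$ & $a_i/\log(1/a_i)$ & average them out
\end{tabular}
\end{center}

\emph{Compressibility.}\; Without the third group, the risk is the
$\ell_1$ error of the best $k$-term approximation of $a$, divided by
$k\asymp\log n$. The same error governs the stable recovery of a vector
from linear measurements \citep{candes2006}. There the attainable
sparsity level is nearly linear in the number of measurements. Here it
is logarithmic, because $k$ coordinates have $2^k$ joint values.

\smallskip
\emph{Talagrand's inequality.}\; For Boolean $f$,
\citet{talagrand1994} proved that
$\Var(f)\le C\sum_iI_i(f)/\log(e/I_i(f))$. The variance is the risk of
the best constant. Theorem~\ref{thm:main} says that $n$ observations
change this bound in two ways: about $\log n$ leading terms disappear,
and $n$ enters the logarithm.

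\smallskip
\emph{An observable bound.}\; For monotone $f$, the average
$\frac2n\sum_jY_j(2X_{j,i}-1)$ estimates $I_i(f)$ with error
$O(n^{-1/2})$. Since $T_{n,k}$ is Lipschitz on $[0,1]^d$ for the
$\ell_1$ norm, its value at the influence vector can be estimated with
error $O(d/\sqrt n)$.

\step{Related work.}

\emph{Regression under an influence budget.}\; The closest work is
\citet{biau2026a}. \citet{biau2026b} treats the $L^2$ budget and
obtains the rate $B/\log n$ for monotone functions of $O(\log n)$
coordinates. Both papers constrain total influences. Coordinatewise
constraints are classical in the Gaussian sequence model
\citep{donoho1990}, where they are placed on every coefficient. In
$\cF(a)$ only $d$ of the $2^d$ Fourier coefficients are constrained
directly.

\smallskip
\emph{Analysis of Boolean functions.}\; Talagrand's inequality refines
the theorem of \citet{kahn1988}. \citet{klein2015} proved a converse:
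if $\sum_ia_i/\log(e/a_i)$ is large, some roughly balanced Boolean
function has influences at most $a_i$. Our treatment of very small
influences follows these works and the junta theorem of
\citet{friedgut1998}, which \citet{feldman2016} extended to real-valued
functions. Building on \citet{bourgain1997}, \citet{kelman2020} showed
that a Boolean function of total influence $K\ge2$ is concentrated, at
fixed accuracy, on $2^{O(K\log K)}$ Fourier coefficients. We borrow
their use of random partitions. Theorem~\ref{thm:entropy} below has no
factor $\log K$ and a weaker hypothesis. It concerns covering numbers,
and we make no claim about the Fourier entropy--influence conjecture.
See \citet{eskenazis2023} for the metric entropy of bounded low-degree
polynomials.

\smallskip
\emph{Learning monotone functions.}\; Fourier algorithms were given by
\citet{bshouty1996} and \citet{odonnell2007}. The random formulas of
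\citet{talagrand1996} are a standard source of lower bounds; see
\citet{black2024}. Our construction is a weighted version of these
formulas.

\section{Fourier analysis and metric entropy}\label{sec:entropy}

The purpose of this section is to prove the following result, in which
monotonicity plays no part.

\begin{theorem}[Metric entropy]\label{thm:entropy}
  For $K\ge0$ and $s\in(0,1]$, there is a set $\cC(K,s)$ of functions
  $\Hd\to[0,1]$ with
  \[
    \log|\cC(K,s)|\le e^{C(1+K/s)}\log(2d/s)
  \]
  such that every $f:\Hd\to[0,1]$ with $H(f)\le K$ satisfies
  $\|f-g\|^2\le2s$ for some $g\in\cC(K,s)$.
\end{theorem}

We introduce a complexity functional, bound it on a block of
coordinates, and show that it is nearly subadditive over blocks.

\subsection{Fourier preliminaries}

Write $f=\sum_S\hat f(S)\chi_S$ with
$\chi_S(x)=\prod_{i\in S}(2x_i-1)$. Then
$\Delta_if=2\sum_{S\ni i}\hat f(S)\chi_{S\setminus\{i\}}$. In
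particular, $I_i^{(2)}(f)=4\sum_{S\ni i}\hat f(S)^2$, and
$I_i(f)=2\hat f(\{i\})$ for monotone $f$. We use two classical
inequalities; see \citet[Chapters~9 and~10]{odonnell2014}.

\begin{theorem}[\citealt{bonami1970,gross1975}]
  For $g:\Hd\to\R$ and $\ell\ge0$,
  \begin{align}
    \sum_{|S|\le\ell}\hat g(S)^2&\le3^{\ell}\|g\|_{4/3}^2,\label{eq:hyper}\\
    \E\bigl[g^2\log(g^2/\|g\|^2)\bigr]&\le2\sum_S|S|\,\hat g(S)^2.\label{eq:lsi}
  \end{align}
\end{theorem}

The function $\psi(|t|)+t^2/2$ is convex on $[-1,1]$ and lies between
$\psi(|t|)$ and $\frac32\psi(|t|)$. Hence, if $g$ is a convex
combination of translates $x\mapsto f(x\oplus z)$, then
\begin{equation}\label{eq:avg}
  H_i(g)\le\tfrac32H_i(f).
\end{equation}
This applies to averaging over a set of coordinates. It also applies to
the noise operator $N_\rho f:=\sum_S\rho^{|S|}\hat f(S)\chi_S$ for
$\rho\in[0,1]$.

\subsection{A complexity functional}

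Let $A$ be a finite set of coordinates. An \emph{instance} of
$\Phi:\{0,1\}^m\to\R$ is a function on $\{0,1\}^A$ obtained by
substituting a coordinate or a constant bit for each argument of
$\Phi$. Repetitions are allowed. These are the monotone projections of
\citet{skyum1985}.

A \emph{random function} is a map
$F:\Omega\times\{0,1\}^A\to[-\frac12,\frac12]$, where $\Omega$ is a
finite probability space. For integers $\nu\ge0$, let
\[
  e_\nu(F):=\min_{\Phi}\ \E_\omega\min_{g}\|F(\omega,\cdot)-g\|^2,
  \qquad\Lambda(F):=\sum_{\nu\ge0}e_\nu(F),
\]
where $\Phi$ has at most $2^\nu$ arguments and $g$ ranges over its
instances. The minimum over $\Phi$ exists: there are finitely many ways
to choose a substitution for each $\omega$, and for each choice the best
$\Phi$ is the conditional expectation of $F$ given the substituted bits.

The sequence $e_\nu(F)$ is nonincreasing. It is eventually zero, since
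constant bits can encode $\omega$. It is unchanged if the coordinates
are permuted in a way that depends on $\omega$. The names of the
coordinates therefore cost nothing in $\Lambda$. We pay for them only
once, in Section~\ref{ssec:entropy-proof}.

The first lemma encodes a Fourier set by listing its elements, as in
the bound on spectral entropy of \citet{keller2012}. The penalty $\psi$
enters here.

\begin{lemma}[One block]\label{lem:leaf}
  Every random function satisfies
  \[
    \Lambda(F)\le C\Bigl(1+\E H(F)+\E\sum_S|S|^2\hat F(S)^2\Bigr).
  \]
\end{lemma}

\begin{proof}
Fix $\omega$. Put $v:=F(\omega,\cdot)$, $W:=\sum_S|S|^2\hat v(S)^2$,
$b_i:=\sum_{S\ni i}\hat v(S)^2$ and $b:=\sum_ib_i$. Number the
coordinates so that $b_1\ge b_2\ge\cdots$. The function $\Delta_iv/2$
has squared norm $b_i$, so~\eqref{eq:lsi} gives
\[
  b_i\log(1/b_i)\le\tfrac12H_i(v)+2\sum_{S\ni i}|S|\,\hat v(S)^2 .
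\]
Give a finite set $S$ of positive integers the cost
$\kappa(S):=2\sum_{i\in S}\log(2i)$. We have $ib_i\le b$, and
$b\log(2b)\le2b^2\le W$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:cost}
  \sum_S\kappa(S)\hat v(S)^2=2\sum_ib_i\log(2i)
  \le2b\log(2b)+2\sum_ib_i\log\frac1{b_i}\le H(v)+6W .
\end{equation}

Let $L\ge0$ be an integer. Since
$\sum_Se^{-\kappa(S)}=\prod_{i\ge1}(1+(2i)^{-2})<2$, at most $2e^L$
sets have cost at most $L$. They involve only indices $i\le e^L$. Round
their coefficients to multiples of $e^{-L}$ and discard all other
coefficients. The squared error is at most
$2e^{-L}+\sum_{\kappa(S)>L}\hat v(S)^2$.

The resulting polynomial is an instance of a function $\Phi_L$ that
does not depend on $\omega$. Its arguments are the first
$\lfloor e^L\rfloor$ coordinates, padded with constants if necessary,
and binary codes for the rounded coefficients. There are at most
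$2^{C_0(L+1)}$ of them, for an absolute integer $C_0$. Thus
$\Lambda(F)\le C_0+C_0\sum_{L\ge0}e_{C_0(L+1)}(F)$, and summing the
errors with~\eqref{eq:cost} proves the lemma.
\end{proof}

\subsection{Subadditivity over blocks}

For a subset $A$ of the coordinates of $F$, let $\Lambda_A(F)$ be the
value of $\Lambda$ when $F$ is viewed as a random function on
$\{0,1\}^A$, the other coordinates being adjoined to $\omega$.

\begin{proposition}[Two blocks]\label{prop:merge}
  Let $F$ be a random function on $\{0,1\}^{A}\times\{0,1\}^{A'}$. For
  every $\delta\in(0,1]$,
  \[
    \Lambda(F)\le(1+\delta)\bigl(\Lambda_A(F)+\Lambda_{A'}(F)\bigr)
    +C\log(2/\delta).
  \]
\end{proposition}

The leading factor must be close to one, because the inequality will be
iterated. The proof samples rows of a matrix, in the spirit of
\citet{frieze1999}. It then differentiates an interpolation inequality,
as \citet{hirschman1957} did for the entropic uncertainty principle. We
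isolate the sampling step first.

\begin{lemma}[Sampling]\label{lem:sampling}
  Let $z$ and $y$ be independent random variables with finite ranges.
  Let $u(z,y)\in[-1,1]$, and let $\cV$ be a finite set of
  $[-1,1]$-valued functions of $y$. For points $y_1,\dots,y_m$, put
  \[
    \mathrm{err}:=\E_z\max_{\gamma\in\cV}\Bigl|\E_y[u(z,y)\gamma(y)]
    -\frac1m\sum_{t=1}^mu(z,y_t)\gamma(y_t)\Bigr|.
  \]
  \begin{enumerate}[label=(\roman*),nosep]
  \item If the $y_t$ are independent copies of $y$, then
    $\E[\mathrm{err}]\le\sqrt{2\log(2|\cV|)/m}$.
  \item Let $P$ be a conditional expectation in $z$ with respect to a
    $\sigma$-field for which all the $u(\cdot,y_t)$ are measurable. If
    $v(z,\cdot)\in\cV$ for every $z$, then
    $|\langle u,(1-P)v\rangle|\le2\,\mathrm{err}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) follows from Hoeffding's lemma and the sub-Gaussian maximal
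inequality. For~(ii), write $U(z,\gamma)$ and $\hat U(z,\gamma)$ for
the true and empirical averages. Let $\tilde z$ be a conditionally
independent copy of $z$ given the $\sigma$-field. Then
\[
  \langle u,(1-P)v\rangle
  =\E\bigl[U(z,v(z,\cdot))-U(\tilde z,v(z,\cdot))\bigr].
\]
Replacing $U$ by $\hat U$ changes each of the two terms by at most
$\mathrm{err}$, and $\hat U(z,\cdot)=\hat U(\tilde z,\cdot)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
We work in the $L^2$ space of the triple $(\omega,x,y)$, with
$x\in\{0,1\}^A$ and $y\in\{0,1\}^{A'}$. A \emph{row} of a function is
obtained by fixing $(\omega,y)$, and a \emph{column} by fixing
$(\omega,x)$.

\step{Step 1: Two decompositions of $F$.}
For each $\alpha\ge0$, choose substitutions, depending on $(\omega,y)$,
that attain the $\alpha$-th term of $\Lambda_A(F)$. Let $F_\alpha$ be
the conditional expectation of $F$ given the values of the bits
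substituted at levels $0,\dots,\alpha$. Put $F_{-1}:=0$ and
$u_\alpha:=F_\alpha-F_{\alpha-1}$. The $u_\alpha$ are orthogonal,
finitely many are nonzero, and their sum is $F$. Moreover,
\begin{equation}\label{eq:rows}
  \sum_\alpha\alpha\|u_\alpha\|^2=\sum_{\alpha\ge0}\|F-F_\alpha\|^2
  \le\Lambda_A(F).
\end{equation}
All rows of $u_\alpha$ are instances of one $[-1,1]$-valued function of
at most $2^{\alpha+1}$ arguments. Exchanging $A$ and $A'$ gives
$F=\sum_\beta v_\beta$, with the same properties for columns.

For $J\subseteq A$, let $\Pi_J$ average over the coordinates in
$A\setminus J$. Define $\Pi'_{J'}$ likewise for $J'\subseteq A'$. If
$\Phi$ has $m$ arguments, its instances have at most $(|J|+m+2)^m$
images under $\Pi_J$, because for coordinates outside $J$ only the
pattern of repetitions matters. Put $m_\nu:=(\nu+1)2^{\nu+1}$. If
$\alpha\le\nu$ and $|J|\le m_{\nu+1}$, it follows that
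\begin{equation}\label{eq:count}
  \text{the rows of $\Pi_Ju_\alpha$ lie in a set of cardinality at most }
  2^{C(\nu+1)2^\alpha}.
\end{equation}
The same holds for the columns of $\Pi'_{J'}v_\beta$. We abbreviate
\[
  \eta_\nu(\alpha,\beta):=(\nu+1)^3\,2^{(\alpha+\beta-\nu)/2}.
\]

\step{Step 2: Selecting coordinates.}
In this step $\omega$ is fixed. We construct sets $J_\nu\subseteq A$
and $J'_\nu\subseteq A'$, increasing in $\nu$, of sizes
$\min(m_\nu,|A|)$ and $\min(m_\nu,|A'|)$. For large $\nu$ they are $A$
and $A'$, and we proceed downwards.

Given the sets at level $\nu+1$, draw independent uniform points
$y_1,\dots,y_{2^\nu}$. For $\alpha,\beta\le\nu$, apply
Lemma~\ref{lem:sampling}(i) with $z=x$, with
$u=\Pi_{J_{\nu+1}}u_\alpha$, with $\cV$ the set of columns of
$\Pi'_{J'_{\nu+1}}v_\beta$, and with the first $2^{\nu-\alpha}$ points.
By~\eqref{eq:count},
\[
  \E\sum_{\alpha,\beta\le\nu}2^{(\nu-\alpha-\beta)/2}\,
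  \mathrm{err}_{\alpha,\beta}\le C(\nu+1)^{5/2}.
\]
Fix a draw for which
$\mathrm{err}_{\alpha,\beta}\le C\eta_\nu(\alpha,\beta)$ for all
$\alpha,\beta\le\nu$. The sampled rows depend on at most
$\sum_{\alpha\le\nu}2^{\nu-\alpha}2^{\alpha+1}=m_\nu$ coordinates in
total, all in $J_{\nu+1}$. Choose $J_\nu\subseteq J_{\nu+1}$ of the
required size containing them. Lemma~\ref{lem:sampling}(ii) with
$P=\Pi_{J_\nu}$ gives
\[
  \bigl|\bigl\langle(\Pi_{J_{\nu+1}}-\Pi_{J_\nu})u_\alpha,\
  \Pi'_{J'_{\nu+1}}v_\beta\bigr\rangle\bigr|\le C\eta_\nu(\alpha,\beta).
\]
Now exchange the roles. Sample columns of $\Pi'_{J'_{\nu+1}}v_\beta$
and test them against the rows of $\Pi_{J_\nu}u_\alpha$. This produces
$J'_\nu\subseteq J'_{\nu+1}$ with
\[
  \bigl|\bigl\langle\Pi_{J_\nu}u_\alpha,\
  (\Pi'_{J'_{\nu+1}}-\Pi'_{J'_\nu})v_\beta\bigr\rangle\bigr|
  \le C\eta_\nu(\alpha,\beta).
\]
Put $\Pi_\nu:=\Pi_{J_\nu}\Pi'_{J'_\nu}$. Together, the two displays
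bound $\langle u_\alpha,(\Pi_{\nu+1}-\Pi_\nu)v_\beta\rangle$. Summing
over all levels from $\nu$ upwards gives
\begin{equation}\label{eq:coords}
  |\langle u_\alpha,(1-\Pi_\nu)v_\beta\rangle|
  \le C\eta_\nu(\alpha,\beta)\qquad(\alpha,\beta\le\nu).
\end{equation}

\step{Step 3: Encoding $\omega$.}
For each $\omega$, permute $A$ and $A'$ so that all the $J_\nu$ and
$J'_\nu$ become initial segments. Apply these permutations to $F$,
$u_\alpha$ and $v_\beta$. This preserves $\Lambda(F)$, all inner
products, and the property of being an instance of a given function.
The sets $J_\nu,J'_\nu$ no longer depend on $\omega$,
so~\eqref{eq:count} holds with one set of rows for all $\omega$.

For each $\nu$, apply Lemma~\ref{lem:sampling}(i) as before, now with
$z=(\omega,x)$, with $u=\Pi_{J_\nu}u_\alpha$, and with the columns of
$\Pi'_{J'_\nu}v_\beta$. Fix points $y_t$, independent of $\omega$, for
which all errors are at most $C\eta_\nu(\alpha,\beta)$. Let
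$S_\nu(\omega)$ be the list of the rows
$(\Pi_{J_\nu}u_\alpha)(\omega,\cdot,y_t)$ for $\alpha\le\nu$ and
$t\le2^{\nu-\alpha}$. By~\eqref{eq:count}, it can be encoded in
$C(\nu+1)^22^\nu$ bits.

Let $P_\nu$ be the conditional expectation in $\omega$ given
$S_0,\dots,S_\nu$. It commutes with $\Pi_\nu$, and the operators
$Q_\nu:=P_\nu\Pi_\nu$ are increasing orthogonal projections. We have
\[
  \langle u_\alpha,(1-Q_\nu)v_\beta\rangle
  =\langle u_\alpha,(1-\Pi_\nu)v_\beta\rangle
  +\bigl\langle\Pi_{J_\nu}u_\alpha,(1-P_\nu)\Pi'_{J'_\nu}v_\beta\bigr\rangle .
\]
By~\eqref{eq:coords} and Lemma~\ref{lem:sampling}(ii),
\begin{equation}\label{eq:decor}
  |\langle u_\alpha,(1-Q_\nu)v_\beta\rangle|
  \le C\eta_\nu(\alpha,\beta)\qquad(\alpha,\beta\le\nu).
\end{equation}

Put $h(t):=t+20\log_2(t+1)$. The function $Q_\nu F$ is a fixed function
of $S_0,\dots,S_\nu$ and of at most $2m_\nu$ coordinates. Hence
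$e_j(F)\le\|F-Q_\nu F\|^2$ whenever $j\ge h(\nu)+C$. Choose $N\ge1$
with $e_N(F)=0$. Define mutually orthogonal projections with sum $1$ by
$D_0:=Q_0$, $D_\nu:=Q_\nu-Q_{\nu-1}$ for $0<\nu<N$, and
$D_N:=1-Q_{N-1}$. Then
$e_j(F)\le\sum_{\nu:\,h(\nu)+C>j}\|D_\nu F\|^2$ for every $j$, and so
\begin{equation}\label{eq:LambdaD}
  \Lambda(F)\le C+\sum_\nu h(\nu)\|D_\nu F\|^2 .
\end{equation}

\step{Step 4: Interpolation.}
We may assume $F\ne0$. Consider the finite exponential sum
\[
  \Theta(\zeta):=\sum_{\alpha,\beta,\nu}
  2^{\zeta(\nu-h(\alpha)-h(\beta))}\langle u_\alpha,D_\nu v_\beta\rangle,
  \qquad\Theta(0)=\|F\|^2.
\]
For purely imaginary $\zeta$, the operator $\sum_\nu2^{\zeta\nu}D_\nu$
is unitary. The vectors $\sum_\alpha2^{-\zeta h(\alpha)}u_\alpha$ and
$\sum_\beta2^{-\zeta h(\beta)}v_\beta$ then have norm $\|F\|$. Hence
$|\Theta(\zeta)|\le\|F\|^2$ on the imaginary axis.

For $\operatorname{Re}\zeta=1/4$, write $\nu=\alpha+\beta+j$. If
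$j\le0$, we use $|\langle u_\alpha,D_\nu v_\beta\rangle|\le1$. If
$j>0$, we use~\eqref{eq:decor} at levels $\nu-1$ and $\nu$, together
with $\nu+1\le(\alpha+1)(\beta+1)(j+1)$. This gives
\[
  |\Theta(\zeta)|\le C\sum_{\alpha,\beta\ge0}(\alpha+1)^{-2}(\beta+1)^{-2}
  \sum_{j\in\mathbb Z}(|j|+1)^32^{-|j|/4}=:C_1<\infty .
\]
By Hadamard's three-lines theorem,
$\Theta(t)\le\|F\|^{2(1-4t)}C_1^{4t}$ for $0\le t\le1/4$. Equality
holds at $t=0$, so
$\Theta'(0)\le4\|F\|^2\log(C_1/\|F\|^2)\le C$. Computing $\Theta'(0)$
by orthogonality, we obtain
\begin{equation}\label{eq:deriv}
  \sum_\nu\nu\|D_\nu F\|^2\le\sum_\alpha h(\alpha)\|u_\alpha\|^2
  +\sum_\beta h(\beta)\|v_\beta\|^2+C .
\end{equation}
Finally, $h(t)\le(1+\delta/3)t+C\log(2/\delta)$ for $t\ge0$, and
$(1+\delta/3)^2\le1+\delta$. The proposition follows
from~\eqref{eq:LambdaD}, \eqref{eq:deriv}, \eqref{eq:rows} and the
analogue of~\eqref{eq:rows} for columns.
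\end{proof}

Now let $A_1,\dots,A_r$ be a partition of the coordinates, with $r$ a
power of two and empty blocks allowed. Merge the blocks along a
balanced binary tree, taking $\delta=j^{-2}$ at each of the $r2^{-j}$
nodes of height $j$. Both $\prod_j(1+j^{-2})$ and
$\sum_j2^{-j}\log(2j^2)$ converge, so
\begin{equation}\label{eq:tensor}
  \Lambda(F)\le C\Bigl(r+\sum_{l=1}^r\Lambda_{A_l}(F)\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{ssec:entropy-proof}

Let $\cU$ be a maximal family of functions $f:\Hd\to[0,1]$ with
$H(f)\le K$ such that $\Var(f-g)>s$ for distinct members. It is finite
by compactness. Add to its members the constants of a $\sqrt s$-grid of
$[-1,1]$, and truncate to $[0,1]$. The resulting set has the required
approximation property. It remains to bound $|\cU|$.

\step{Step 1: Amplifying the separation.}
Let $M:=\lceil3/s\rceil$. For $f\in\cU$, define a function of $Md+1$
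bits by
\[
  G_f(x_0,x^1,\dots,x^M):=\tfrac12\cos\Bigl(\frac\pi2x_0
  +\sum_{l=1}^Mf(x^l)\Bigr).
\]
Since $\psi$ is increasing, $H(G_f)\le1+MK=:K'$. Let $f\ne g$ be in
$\cU$, and let $Z,Z'$ be independent copies of $(f-g)(X)$. The bound
$\cos t\le1-t^2/3$ on $[-2,2]$ gives
$|\E e^{\mathrm iZ}|^2=\E\cos(Z-Z')\le1-2s/3$. Therefore
\[
  \|G_f-G_g\|^2=\tfrac14\bigl(1-\operatorname{Re}\,(\E e^{\mathrm iZ})^M\bigr)
  \ge\tfrac14(1-e^{-1})>\tfrac18 .
\]

\step{Step 2: Smoothing.}
Let $r$ be the power of two in $[100K',200K')$, and put
$\rho:=e^{-1/r}$ and $F_f:=N_\rho G_f$. Then
\[
  \|F_f-G_f\|^2\le\frac1r\sum_S|S|\,\hat G_f(S)^2\le\frac{K'}{4r}\le\frac1{400}.
\]
So the $F_f$ are at pairwise distance more than $1/4$. Let $F$ be the
random function $F_f$ with $f$ uniform on $\cU$. By~\eqref{eq:avg},
$H(F)\le\frac32K'$.

\step{Step 3: Partitioning.}
Assign each coordinate independently and uniformly to one of $r$
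blocks. The mean of $\sum_l|S\cap A_l|^2$ is at most $|S|+|S|^2/r$, and
$(|S|+|S|^2/r)\rho^{2|S|}\le Cr$. Hence some partition satisfies
\[
  \sum_l\E\sum_S|S\cap A_l|^2\hat F(S)^2\le Cr .
\]
Apply Lemma~\ref{lem:leaf} to each block. After averaging over the
coordinates outside $A_l$, its two expectations become
$\sum_{i\in A_l}\E H_i(F)$ and
$\E\sum_S|S\cap A_l|^2\hat F(S)^2$, the latter by Parseval's identity.
With~\eqref{eq:tensor}, this gives $\Lambda(F)\le Cr$.

\step{Step 4: Counting.}
Since $e_\nu(F)\le\Lambda(F)/(\nu+1)$, there is $\nu\le Cr$ with
$e_\nu(F)\le1/128$. By Markov's inequality, at least half of the $F_f$
lie within distance $1/8$ of an instance of a single function of at
most $2^\nu$ arguments. No instance serves two of them. Thus
$|\cU|\le2(Md+3)^{2^\nu}$, where $\nu\le C(1+K/s)$. \qed

\section{Proof of the upper bound}\label{sec:upper}

\subsection{The estimator}

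Let $k:=\lfloor c\log n\rfloor$, where $c\le1/20$ will be chosen in
terms of $\varepsilon$. We may assume that $k\ge1$, since bounded
values of $n$ are covered by the last term of~\eqref{eq:oracle}.

\begin{procedure}[Least squares over a finite dictionary]
  \leavevmode\par
  \noindent\emph{Step 1.}\; Let $\cC_0$ be the union of the sets
  $\cC(ks,s)$ of Theorem~\ref{thm:entropy} over $s=2^{-j}$,
  $0\le j\le\lceil\log_2n\rceil$.

  \smallskip
  \noindent\emph{Step 2.}\; For each $J\subseteq\{1,\dots,d\}$ with
  $|J|\le k$ and each family $(g_z)_{z\in\{0,1\}^J}$ in $\cC_0$, form
  the function that equals, on the subcube $\{x_J=z\}$, the average of
  $g_z$ over the coordinates in $J$. Let $\cC$ be the set of these
  functions.

  \smallskip
  \noindent\emph{Step 3.}\; Return a minimizer $\hat f_n$ of
  $\sum_j(Y_j-g(X_j))^2$ over $g\in\cC$.
\end{procedure}

By Theorem~\ref{thm:entropy}, if $c$ is small enough, then
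\begin{equation}\label{eq:size}
  \log|\cC|\le k\log(d+1)+2^k\log|\cC_0|\le Cn^{1-\varepsilon/2}.
\end{equation}
Every $g:\Hd\to[0,1]$ is within squared distance $4H(g)/k+2/n$ of
$\cC_0$. This is trivial if $H(g)>k$. Otherwise, use the smallest $s$
in Step~1 with $ks\ge H(g)$. Apply this to the restriction of $g$ to
each subcube $\{x_J=z\}$, viewed as a function on $\Hd$ that ignores
$x_J$. Averaging over $z$ gives, for $|J|\le k$,
\begin{equation}\label{eq:approx}
  \min_{g'\in\cC}\|g-g'\|^2\le\frac4k\sum_{i\notin J}H_i(g)+\frac2n .
\end{equation}

\subsection{Risk analysis}

Fix $f$ and write $H_i:=H_i(f)$. Let $J$ index the $\min(k,d)$ largest
$H_i$, and put $T:=\sum_{i\notin J}H_i/\log(n/H_i)$.

\step{Step 1: Averaging out the faint coordinates.}
Let $Z:=\{i\notin J:0<H_i<1/n\}$, and let $\bar f$ be the average of
$f$ over the coordinates in $Z$. We claim that
\begin{equation}\label{eq:faint}
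  \|f-\bar f\|^2=\sum_{S\cap Z\ne\emptyset}\hat f(S)^2\le CT .
\end{equation}
Sets containing a coordinate with $H_i=0$ have zero coefficient and can
be ignored.

For $i\in Z$, put $\ell_i:=\frac1{10}\log(1/H_i)$, so that
$\ell_i\ge\frac1{20}\log(n/H_i)$. With $t:=H_i^{1/4}$, split
$\Delta_if=g_1+g_2$, where $g_1:=\Delta_if\,\one\{|\Delta_if|>t\}$. Then
\[
  \|g_1\|_{4/3}^2\le(t^{-2/3}H_i)^{3/2}=H_i^{5/4},\qquad
  \|g_2\|^2\le\frac{H_i}{\log(e/t)} .
\]
Since $3^{\ell_i}\le H_i^{-1/8}$, inequality~\eqref{eq:hyper} yields
\[
  \sum_{S\ni i,\ |S|\le\ell_i}\hat f(S)^2
  \le H_i^{9/8}+\frac{H_i}{\log(e/t)}\le\frac{CH_i}{\log(n/H_i)}.
\]
Summed over $i\in Z$, these sets contribute at most $CT$.

Any other set $S$ in~\eqref{eq:faint} has $|S|>\ell_i$ for all
$i\in S\cap Z$. In particular, $|S|>\frac1{10}\log n\ge2|J|$. It
follows that $\log(n/H_i)\le20|S|$ for every $i\in S\setminus J$,
whether or not $i\in Z$. Hence
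$\sum_{i\in S\setminus J}1/\log(n/H_i)\ge1/40$. These sets contribute
at most
\[
  40\sum_{i\notin J}\frac1{\log(n/H_i)}\sum_{S\ni i}\hat f(S)^2\le10\,T,
\]
which proves~\eqref{eq:faint}.

\step{Step 2: Approximation.}
We have $H_i(\bar f)=0$ for $i\in Z$, and
$H_i(\bar f)\le\frac32H_i$ for all $i$. Moreover,
$\log(n/H_i)\le2\log n$ whenever $H_i\ge1/n$.
So~\eqref{eq:approx}, applied to $\bar f$, and~\eqref{eq:faint} give
\begin{equation}\label{eq:bias}
  \min_{g\in\cC}\|f-g\|^2\le CT+4/n .
\end{equation}

\step{Step 3: Selection.}
This step is standard. For $g\in\cC$, put
$L_g:=\sum_j[(Y_j-g(X_j))^2-\xi_j^2]$, so that $\E L_g=n\|f-g\|^2$.
Let $\theta:=1/(1+4\sigma^2)$. The sub-Gaussian condition and the bound
$|f-g|\le1$ give
\[
  \E e^{-\theta L_g}\le\bigl(\E e^{-\theta(f-g)^2/2}\bigr)^n
  \le e^{-\theta n\|f-g\|^2/4}.
\]
By Jensen's inequality,
$\E\max_{g\in\cC}\{n\|f-g\|^2/4-L_g\}\le\theta^{-1}\log|\cC|$. Since
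$\hat f_n$ minimizes $L_g$,
\[
  R(\hat f_n,f)\le4\min_{g\in\cC}\|f-g\|^2+\frac{4\log|\cC|}{\theta n}.
\]
With~\eqref{eq:size} and~\eqref{eq:bias}, this
proves~\eqref{eq:oracle}. The bound on $R_n(\cF(a))$ follows
from~\eqref{eq:chain}. \qed

\section{Proof of the lower bound}\label{sec:lower}

\subsection{The construction}

Identify $x\in\Hd$ with the set $\{i:x_i=1\}$. Given weights
$\pi_S\ge0$, select each $S\subseteq\{1,\dots,d\}$ independently with
probability $1-e^{-\pi_S}$. Let $f(x):=1$ if $x$ contains a selected
set, and $f(x):=0$ otherwise. This random function is monotone and
Boolean, and
\[
  \PP(f(x)=0)=e^{-\lambda(x)},\qquad
  \lambda(x):=\sum_{S\subseteq x}\pi_S .
\]
For independent uniform $X$ and $X'$, put
\[
  V:=\E\bigl[e^{-\lambda(X)}(1-e^{-\lambda(X)})\bigr],\qquad
  \Gamma:=\E\,\lambda(X\cap X').
\]

\begin{lemma}\label{lem:prior}
  For this random function:
  \begin{enumerate}[label=(\roman*),nosep]
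  \item every estimator has average risk at least $V-n\Gamma$;
  \item $\Var(I_i(f))\le4\Gamma$ for every $i$.
  \end{enumerate}
\end{lemma}

\begin{proof}
(i) Reveal the design, the noise, and the status of every set contained
in some $X_j$. This determines the data. Fix the design and a point
$x$. Write $\lambda:=\lambda(x)$, and let
$\lambda'\le\sum_j\lambda(x\cap X_j)$ be the total weight of the
revealed subsets of $x$. With probability $e^{-\lambda'}$, none of
these is selected. In that case $f(x)=0$ with conditional probability
$e^{-(\lambda-\lambda')}$. The expected conditional variance of $f(x)$
is therefore
\[
  e^{-\lambda}\bigl(1-e^{-(\lambda-\lambda')}\bigr)
  \ge e^{-\lambda}(1-e^{-\lambda})-\lambda'.
\]
Now average over $x$ and the design.

(ii) The covariance of $f(x)$ and $f(x')$ equals
\[
  e^{-\lambda(x)-\lambda(x')+\lambda(x\cap x')}\bigl(1-e^{-\lambda(x\cap x')}\bigr),
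\]
which lies in $[0,\lambda(x\cap x')]$. The claim follows from
$I_i(f)=2\hat f(\{i\})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Assume that $a_1\ge\dots\ge a_d$. Let $k:=\lceil C_2\log n\rceil$,
where $C_2$ is a large absolute constant. Put
\[
  \Sigma_1:=\sum_{i>k:\ a_i>n^{-2}}a_i,\qquad
  \Sigma_2:=\sum_{i:\ 0<a_i\le n^{-2}}\frac{a_i}{\log(n/a_i)} .
\]
Then $T_{n,k}(a)\le C\Sigma_1/k+\Sigma_2$. It suffices to prove the
lower bound separately with $\Sigma_1/k$ and with $\Sigma_2$ in place
of $T_{n,k}(a)$.

\step{Part 1: Influences above $n^{-2}$.}
Assume that $s:=\min\{1,\Sigma_1/k\}$ is positive. Let
$A:=\{i:a_i>n^{-2}\}$, so that $k<|A|\le n^4$. We have
\[
  \sum_{i\in A}\min(1,a_i/s)\ge k .
\]
Indeed, if $a_k\ge s$, the first $k$ terms suffice. Otherwise, the
terms with $i>k$ sum to $\Sigma_1/s\ge k$. We can therefore choose
numbers $q_i$, equal to zero outside $A$, with
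\[
  0\le q_i\le\min(1,a_i/s),\qquad\sum_iq_i=k .
\]
Their Euclidean norm satisfies $|q|\le\min(\sqrt k,1/s)$. This bound
and the bound on $|A|$ use the assumption $\sum_ia_i^2\le1$.

For $\tau\in\R$, take $\pi_S:=e^{-\tau}\prod_{i\in S}(e^{q_i}-1)$. Then
\[
  \lambda(x)=e^{L(x)-\tau},\qquad L(x):=\sum_iq_ix_i .
\]
Write $V(\tau)$ for the corresponding value of $V$. It is continuous
and tends to zero as $\tau\to\infty$. Since
$e^{-\lambda}(1-e^{-\lambda})\ge1/20$ for $\lambda\in[1,e]$,
\begin{equation}\label{eq:band}
  \PP(\tau\le L(X)\le\tau+1)\le20\,V(\tau)\qquad\text{for all }\tau .
\end{equation}

\smallskip\noindent\emph{Choice of $\tau$.}\;
By Chebyshev's inequality, $|L(X)-k/2|\le|q|$ with probability at least
$3/4$. This range is covered by at most $2|q|+1\le3/s$ unit intervals.
By~\eqref{eq:band}, some $\tau_0\ge k/2-\sqrt k$ has
$V(\tau_0)\ge s/80$. For a constant $c_1\in(0,1/80]$ to be chosen, let
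$\tau\ge\tau_0$ be the \emph{largest} solution of $V(\tau)=c_1s$. Then
$V(\tau+j)\le c_1s$ for all $j\ge0$.

\smallskip\noindent\emph{Overlap.}\;
Each coordinate belongs to $X\cap X'$ with probability $1/4$, and
$e^{q_i}-1\le(e-1)q_i$. Hence, if $C_2$ is large enough,
\[
  \Gamma=e^{-\tau}\prod_i\Bigl(1+\frac{e^{q_i}-1}4\Bigr)
  \le e^{-k/2+\sqrt k+0.43k}\le n^{-10}.
\]

\smallskip\noindent\emph{Influences.}\;
As $f$ is monotone, $I_i(f)=\E_X\Delta_if(X)$ is linear in $f$. Its
mean is therefore the influence of the mean function
$1-e^{-\lambda(x)}$. The derivative of this function with respect to
$L$ is $\lambda e^{-\lambda}$, and changing $x_i$ changes $L$ by
$q_i\le1$. By the mean value theorem,
\[
  \E I_i(f)\le e\,q_i\,\E\bigl[\lambda(X)e^{-\lambda(X)/e}\bigr].
\]
On $\{\lambda\le1\}$ we have $\lambda\le5e^{-\lambda}(1-e^{-\lambda})$,
so this event contributes at most $5c_1s$ to the last expectation. For
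each integer $j\ge0$, the event $\{e^j\le\lambda\le e^{j+1}\}$ has
probability at most $20V(\tau+j)\le20c_1s$ by~\eqref{eq:band}. On it
the integrand is at most $e^{j+1}\exp(-e^{j-1})$, which is summable in
$j$. Thus
\[
  \E I_i(f)\le Cc_1sq_i\le a_i/2
\]
for a small absolute $c_1$. Coordinates outside $A$ have no influence.
By Lemma~\ref{lem:prior}(ii) and Chebyshev's inequality,
\[
  \PP(f\notin\cF(a))\le\sum_{i\in A}\frac{16\Gamma}{a_i^2}
  \le16n^8\Gamma\le\frac{16}{n^2}.
\]

\smallskip\noindent\emph{Conclusion.}\;
Estimators may be truncated to $[0,1]$, after which the loss is at most
one. Lemma~\ref{lem:prior}(i) then gives
\[
  R_n(\cF(a))\ge V(\tau)-n\Gamma-\PP(f\notin\cF(a))\ge c_1s-C/n .
\]

\step{Part 2: Influences below $n^{-2}$.}
Here we use tribes of unequal sizes, in the spirit of
\citet{klein2015}. For $0<a_i\le n^{-2}$, let
$w_i:=\lceil\log_2(2/a_i)\rceil$, so that $a_i/4\le2^{-w_i}\le a_i/2$.
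For each $w$, divide the coordinates with $w_i=w$ into disjoint tribes
of size $w$, leaving fewer than $w$ unused. Let $p:=\sum_S2^{-|S|}$,
the sum being over all tribes. The unused coordinates cost at most
$2^{-w}$ for each value of $w$ that occurs, so
\[
  p\ge\sum_i\frac{2^{-w_i}}{w_i}-n^{-2}\ge c\,\Sigma_2-n^{-2}.
\]
Discard tribes one at a time until $p\le1/2$. Afterwards we still have
$p\ge c\min\{1,\Sigma_2\}-n^{-2}$.

Set $\pi_S:=1$ for the remaining tribes and $\pi_S:=0$ otherwise. A
coordinate can affect $f$ only when all other members of its tribe equal
one. Hence $I_i(f)\le2^{1-w_i}\le a_i$, and $f\in\cF(a)$ always. Also,
$\PP(\lambda(X)=1)\ge p(1-p)\ge p/2$, which gives $V\ge p/10$. Finally,
$\Gamma=\sum_S4^{-|S|}\le n^{-2}$. By Lemma~\ref{lem:prior}(i),
\[
  R_n(\cF(a))\ge c\min\{1,\Sigma_2\}-C/n .
\]
Both constructions are Boolean, and neither argument uses the noise.
\qed

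\subsection{Proofs of the corollaries and of Proposition~\ref{prop:soft}}

\begin{proof}[Proof of Corollary~\ref{cor:lq}]
Suppose that $\sum_ia_i^q\le K$ and $\sum_ia_i^2\le1$. For $i>k$ we
have $a_{(i)}\le(K/k)^{1/q}$, so
$\sum_{i>k}a_{(i)}\le K^{1/q}k^{1-1/q}$. H\"older's inequality also
gives $\sum_ia_i\le K^{1/(2-q)}$. The upper bound follows
from~\eqref{eq:oracle}.

For the lower bound, let
$m:=\lceil\max\{2C\log n,\,K^{2/(2-q)}\}\rceil\le d$, with $C$ as in
Theorem~\ref{thm:main}. Take $a_i:=(K/m)^{1/q}$ for $i\le m$ and
$a_i:=0$ otherwise. Then $\sum_ia_i^q=K$ and $\sum_ia_i^2\le1$. For
large $n$ we have $a_1\ge1/n$, and so
\[
  T_{n,\,C\log n}(a)\ge\frac{K^{1/q}m^{1-1/q}}{4\log n}.
\]
This is of the stated order, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Both classes contain all monotone Boolean functions with $I(f)\le B$.
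The preceding proof with $q=1$ therefore gives the lower bounds. For
the upper bounds, \eqref{eq:oracle} implies
$R(\hat f_n,f)\le CH(f)/\log n+Cn^{-\varepsilon/2}$. For~(i), use
$\psi(t)\le t^p/(2-p)$. For~(ii), apply Jensen's inequality to the
logarithm, with weights proportional to $(\Delta_if(x))^2$. This gives
\[
  H(f)\le I^{(2)}(f)\log\frac{eI(f)}{I^{(2)}(f)}\le B\log\frac{eK}B,
\]
because $t\log(eK/t)$ is increasing on $(0,K]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
For $A\subseteq\{1,\dots,d\}$, let $f_A$ be the truncation to $[0,1]$
of $\frac12+t\sum_{i\in A}(x_i-\frac12)$. It belongs to the class. For
$i\notin A$ we have $I_i(f_A)=0$. For $i\in A$, the sum
$t\sum_{j\in A\setminus\{i\}}(x_j-\frac12)$ has variance at most
$1/64$. It lies in $[-\frac14,\frac14]$ with probability at least
$3/4$, so $I_i(f_A)\ge3t/4$.

By the Varshamov--Gilbert bound \citep[Lemma~4.7]{massart2007}, there
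are at least $e^{d/8}$ sets whose pairwise symmetric differences have
size at least $d/4$. For two of them, Bessel's inequality gives
\[
  \|f_A-f_{A'}\|^2\ge\frac14\sum_i\bigl(I_i(f_A)-I_i(f_{A'})\bigr)^2
  \ge\frac{9dt^2}{256}\ge\frac1{1000}.
\]
The Kullback--Leibler divergence between the corresponding sample
distributions is at most $n/(2\sigma^2)$. By Fano's inequality, every
test among these hypotheses has average error probability at least
$1-(n/(2\sigma^2)+\log2)/(d/8)$. This exceeds $1/2$ when $c$ is small,
and then the minimax risk is at least $1/8000$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} expresses the difficulty of monotone regression
through the marginal effects alone. Three questions are left
unresolved.

\step{The cutoff.}
Our bounds discard $c\log n$ and $C\log n$ leading influences,
respectively. When the influences decay geometrically, the upper bound
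is a negative power of $n$, and our arguments do not identify the
optimal exponent.

\begin{openproblem}
  Determine $R_n(\cF(a))$ up to a constant factor when it is
  polynomially small in $n$.
\end{openproblem}

\step{Two budgets.}
The bounds of Corollary~\ref{cor:other}(ii) match when $K/B$ is
bounded. For $1\le B\le K\le\sqrt{\log n}$, the range of the upper
bound in \citet{biau2026a}, they differ by a factor $O(\log\log n)$.
Proposition~\ref{prop:soft} shows that the upper bound has the right
order when $B=1$ and $K$ and $d$ are large multiples of $\sqrt n$ and
$n$. We have not settled the intermediate range.

\begin{openproblem}
  Is the factor $\log(eK/B)$ necessary for monotone functions when
  $K/B$ is a power of $\log n$?
\end{openproblem}

\step{Computational cost.}
The dictionary $\cC$ comes from a maximal packing, and we know no
efficient way to search it. Our results are therefore statistical only.
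It would be useful to know for which influence vectors the risk
$T_{n,k}(a)$ can be attained in polynomial time.

\end{document}
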